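\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ed}{\stackrel{\triangle}{=}}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Limiting Sampling Ratios of One-Step-Ahead Allocation in Ranking and Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peng, Chong, Chen, and Fu state that their one-step-ahead allocation policy for normal sampling is consistent, and that its sampling ratios converge to the Glynn--Juneja allocation. We give a short proof of consistency. The second assertion holds for two alternatives, but is false for every larger number of alternatives. On an open set of means we determine the actual limit, which is obtained by replacing a Euclidean norm in the optimality conditions with a maximum norm. The same elementary argument proves both assertions, for all distinct means, when the policy's test for sampling the current best alternative is replaced by a known balancing test.
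\end{abstract}

\begin{IEEEkeywords}
simulation, ranking and selection, sequential sampling, consistency, asymptotic optimality.
\end{IEEEkeywords}

\section{Introduction}
This paper concerns sequential sampling in ranking and selection (R\&S), where noisy replications are used to identify the largest of $k$ unknown means. Glynn and Juneja \cite{GJ} characterized the static allocation under which the probability of false selection decays fastest. A common guarantee for a sequential policy is that its sampling ratios converge to this allocation. We study that guarantee, which differs from a guarantee on the error exponent of the sequential policy itself (see \cite{LW}).

Several policies aim directly at the optimality conditions of \cite{GJ} (e.g., \cite{GCS,CR19,CR23}). For the rule of \cite{GCS}, Li and Gao \cite{LG} proved convergence of the ratios by analyzing subsequential limits. Bandyopadhyay, Juneja, and Agrawal \cite{BJA} treated a version with forced exploration through fluid dynamics and the implicit function theorem. They cover exponential families and obtain rates, and they also note that a perturbation-based rule of Mukherjee and Tajer can be suboptimal. Peng, Chong, Chen, and Fu \cite{PCCF} instead derived an approximately optimal allocation policy (AOAP) by maximizing an approximate value function one step ahead; an extension to top-$m$ selection appears in \cite{ZPZZ}. The main result on AOAP, Theorem~3 of \cite{PCCF}, asserts consistency and convergence to the Glynn--Juneja allocation.

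Our aim was a simpler proof of that theorem. \emph{A proof at full strength is impossible, because the assertion about the ratios is false.} With means $(1,\frac12,0)$ and unit variances, the ratios of AOAP converge almost surely to $(7,7,1)/15$, whereas optimality requires $r_1^2=r_2^2+r_3^2$. We know of no earlier counterexample.

We prove the following in its place. AOAP is consistent, and its ratios are asymptotically optimal for $k=2$. For every $k\geq3$ and all variances, there is a nonempty open set of means on which its ratios converge to an explicit suboptimal allocation. After one test in the policy is changed, both assertions of \cite{PCCF} hold for all distinct means.

The changed policy is essentially that of \cite{GCS}, so in the last result only the proof is new. It follows a single scalar, the largest ratio of a sample size to its target proportion, and needs no implicit functions, differential equations, or convergence rates for the estimates. The principle that oversampled alternatives should stop being sampled is familiar from \cite{GK,Russo,QKR}. Our simplification is to check it only for the most oversampled alternative, which settles all the optimality conditions at once.

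Section~\ref{form} defines the policies and their candidate limits. Section~\ref{comp} reduces AOAP to two comparisons and proves consistency. Section~\ref{ratio} determines the sampling ratios, Section~\ref{ex} works out two examples, and Section~\ref{con} concludes.

\section{Problem Formulation}\label{form}
Alternative $i$ produces i.i.d.\ $N(\mu_i,\sigma_i^2)$ replications, independently of the other alternatives, with $\sigma_i>0$ known. As in \cite{PCCF}, the means are distinct. We fix them, label them so that $\mu_1>\cdots>\mu_k$, and put $\Delta_j\ed\mu_1-\mu_j$. Statements under the prior follow by conditioning on $\mu$.

The policies use independent priors $N(\mu_i^{(0)},(\sigma_i^{(0)})^2)$, where $\sigma_i^{(0)}=\infty$ is allowed. Each alternative first receives a fixed positive number of replications; the remark after Theorem~\ref{cons} covers starting without them. Step $t$ is the decision made after $t$ replications in total, of which $t_i$ went to alternative $i$. The sampling ratios are $r_i^{(t)}\ed t_i/t$.

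The posterior of $\mu_i$ has mean $\mu_i^{(t)}$ and variance
\[
v_i=\sigma_i^2/n_i,\qquad n_i\ed t_i+\sigma_i^2/(\sigma_i^{(0)})^2 ,
\]
where we suppress the dependence on $t$. A further replication $X$ of alternative $i$ moves its posterior mean to $(n_i\mu_i^{(t)}+X)/(n_i+1)$. It lowers $v_i$ by $x_i^{-2}$, where
\begin{equation}\label{x}
x_i\ed\frac{\sqrt{n_i(n_i+1)}}{\sigma_i}=\frac{t_i}{\sigma_i}+O(1).
\end{equation}

The \emph{leader} $b$ is the alternative with the largest posterior mean, and a policy is \emph{consistent} if almost surely $b=1$ for all large $t$. For $j\neq b$, let
\[
D_j\ed\frac{(\mu_b^{(t)}-\mu_j^{(t)})^2}{v_b+v_j}.
\]
A \emph{challenger} is any $j\neq b$ that minimizes $D_j$. Let $D_j^{[i]}$ be the value of $D_j$ when $v_i$ is replaced by $v_i-x_i^{-2}$ and all else is unchanged. The AOAP of \cite{PCCF} samples an alternative $i$ that maximizes
\begin{equation}\label{aoap}
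\widehat V(i)\ed\min_{j\neq b}D_j^{[i]} .
\end{equation}
The \emph{balancing policy} samples
\begin{equation}\label{bal}
\begin{cases}
\text{the leader}&\text{if } x_b^2<\sum_{j\neq b}x_j^2,\\
\text{a challenger}&\text{otherwise.}
\end{cases}
\end{equation}
In both policies, ties may be broken in any way that does not use future replications.

For $p\in\{2,\infty\}$, consider the following equations for a positive probability vector $w$ and a number $g$:
\begin{align}
&\frac{\Delta_j^2}{\sigma_1^2/w_1+\sigma_j^2/w_j}=g,\qquad j=2,\ldots,k,\label{e1}\\
&\|(\rho_2,\ldots,\rho_k)\|_p=1,\qquad \rho_j\ed\frac{w_j/\sigma_j}{w_1/\sigma_1}.\label{e2}
\end{align}
Equation (\ref{e1}) says that $\rho_j=\sigma_j/[\sigma_1(c\Delta_j^2-1)]$ for some $c>\Delta_2^{-2}$. As $c$ increases, the norm in (\ref{e2}) decreases continuously and strictly from $\infty$ to $0$. Hence there is exactly one solution $w$, which we call $r^*$ for $p=2$ and $r^\infty$ for $p=\infty$.

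For $k=2$ the two solutions coincide. For $k\geq3$ they differ, because the two norms differ on vectors with at least two positive entries. Neither solution changes when all the $\Delta_j$ are multiplied by a common positive factor.

The vector $r^*$ is the allocation of \cite{GJ}. Theorem~3 of \cite{PCCF} asserts that AOAP is consistent and that $r^{(t)}\to r^*$ almost surely.\footnote{The arXiv version prints (\ref{e2}) as $r_1^*=\sigma_i^2(\sum_{j\geq2}(r_j^*/\sigma_j)^2)^{1/2}$, where the prefactor should be $\sigma_1$. Example~1 has unit variances, so it refutes both readings.}

\section{AOAP as a Comparison Rule}\label{comp}
Section~\ref{str} extracts the two properties of (\ref{aoap}) that we need, and Section~\ref{cs} deduces consistency.

\subsection{Structure of the Policy}\label{str}
Two distinct alternatives $j,l\neq b$ form a \emph{near tie} if
\begin{equation}\label{tie}
D_j\leq D_l\leq(1+1/n_b)D_j .
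\end{equation}

\begin{theorem}\label{rule}
Suppose the posterior means are distinct.
\begin{itemize}
\item[(i)] If either policy samples $j\neq b$, then $j$ is a challenger and $x_j\leq x_b$.
\item[(ii)] If AOAP samples $b$ and there is no near tie, then $x_b\leq x_j$ for the challenger $j$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
For (\ref{bal}), part (i) is immediate. For AOAP, note that
\[
D_l<D_l^{[b]}\leq(1+1/n_b)D_l,\qquad l\neq b,
\]
and that $\widehat V(j)$, for $j\neq b$, is the least of $D_j^{[j]}$ and the $D_l$ with $l\neq b,j$.

Suppose $j\neq b$ is sampled, and choose $l$ with $\widehat V(b)=D_l^{[b]}$. Then $D_l<\widehat V(b)\leq\widehat V(j)$, which forces $l=j$. Thus $D_j<D_j^{[b]}\leq\widehat V(j)$. So $j$ is a challenger and $D_j^{[b]}\leq D_j^{[j]}$, i.e., $x_j\leq x_b$.

Suppose $b$ is sampled and $j$ is a challenger. Then $\widehat V(j)\leq\widehat V(b)\leq D_j^{[b]}$. Either $D_j^{[j]}\leq D_j^{[b]}$, i.e., $x_b\leq x_j$, or $D_l\leq D_j^{[b]}$ for some $l\neq b,j$, which gives a near tie.
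\end{IEEEproof}

\noindent\textbf{Remark.} Apart from near ties, AOAP compares $x_b^2$ with one term of the sum in (\ref{bal}). This is the only difference between the two policies.

\subsection{Consistency}\label{cs}
\begin{theorem}\label{cons}
Under either policy, almost surely $t_i\to\infty$ and $\mu_i^{(t)}\to\mu_i$ for every $i$. In particular, both policies are consistent.
\end{theorem}
\begin{IEEEproof}
Generate the replications of each alternative in advance. The posterior mean after a fixed finite number of them has a density and is independent of the other alternatives. After infinitely many, we define it to be $\mu_i$, its limit by the strong law. There are countably many vectors of sample sizes, so almost surely, for all of them,
\begin{itemize}
\item[(a)] the $k$ posterior means are distinct;
\item[(b)] for each $i$, the numbers $(\mu_i-\mu_j^{(t)})^2/v_j$ are distinct as $j\neq i$ ranges over the alternatives with finite sample size.
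\end{itemize}

Suppose the set $F$ of finitely sampled alternatives is nonempty. By (a), the posterior means have distinct limits, so $b$ is eventually constant. If $b\in F$, then Theorem~\ref{rule}(i) bounds every $x_j$, which is impossible. Hence $b\notin F$.

Now $D_j$ stays bounded for $j\in F$ and tends to infinity for all other $j\neq b$. Eventually every challenger lies in $F$, and so, by Theorem~\ref{rule}(i), eventually only $b$ is sampled. Then $x_b\to\infty$ while the other $x_j$ stay fixed, which contradicts (\ref{bal}). For AOAP it contradicts Theorem~\ref{rule}(ii), because (b) and $n_b\to\infty$ exclude near ties for large $t$.
\end{IEEEproof}

\noindent\textbf{Remark.} Without initial replications, the strict ordering of posterior means assumed in \cite{PCCF} requires distinct prior means. If they are distinct and the priors are proper, (a) and (b) still hold almost surely for every $\mu$ outside finitely many hyperplanes. All our proofs then apply unchanged to these $\mu$, which have prior probability one.

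\section{Analysis of Sampling Ratios}\label{ratio}
Section~\ref{cv} gives one pathwise convergence argument for both policies. Section~\ref{nt} bounds the number of near ties, which matters only for AOAP. We work on the event of Theorem~\ref{cons}, so $b=1$ for large $t$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on the sample path.

\subsection{Convergence of the Ratios}\label{cv}
Take $p=2$ for the balancing policy and $p=\infty$ for AOAP. Then
\begin{equation}\label{inv}
\|(x_2,\ldots,x_k)\|_p\leq x_1+O(1).
\end{equation}
For $p=2$, apply (\ref{bal}) at the last step that sampled an alternative other than $1$. For $p=\infty$, apply Theorem~\ref{rule}(i) at the last step that sampled $j$, for each $j\geq2$. In both cases, one replication changes $x_j$ by $O(1)$, and $x_1$ never decreases.

For AOAP, let $B$ be the set of steps at which alternative $1$ is the leader, is sampled, and there is a near tie. For the balancing policy, let $B=\emptyset$.

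\begin{theorem}\label{main}
Under the balancing policy, $r^{(t)}\to r^*$ almost surely. Under AOAP, $r^{(t)}\to r^\infty$ on almost every path for which
\begin{equation}\label{few}
|B\cap[s,t)|\leq r_1^\infty(t-s)+o(t)\quad\text{uniformly in } s\leq t .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $w$ be the asserted limit, and define
\[
y_i\ed t_i/w_i,\qquad M_t\ed\max_i y_i\geq\sum_i w_iy_i=t .
\]
It suffices to show $M_t\leq t+o(t)$. Indeed, this gives $\limsup r_i^{(t)}\leq w_i$ for all $i$, and both vectors sum to one. Call step $t$ a \emph{record} if $M_{t+1}>M_t$.

We claim that $M_t/t\to1$ along the records outside $B$. By compactness, it is enough to consider a sequence of such records along which
\[
y/M_t\to z\in[0,1]^k,
\]
and to show that $z=(1,\ldots,1)$. We may assume that the sampled alternative $i$ and a challenger $j$ are fixed along the sequence, with $j=i$ if $i\neq1$. At a record $y_i>M_t-1/w_i$, so $z_i=1$. By (\ref{x}), with $\rho_1\ed1$,
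\[
(\sigma_1/w_1)\,x_l/M_t\to\rho_lz_l,\qquad l=1,\ldots,k .
\]

By (\ref{e1}) and Theorem~\ref{cons}, for $l\geq2$,
\[
\frac{g}{D_l}=(1+o(1))\left(\frac{\lambda_l}{y_1}+\frac{1-\lambda_l}{y_l}\right),
\]
where $\lambda_l\ed g\sigma_1^2/(w_1\Delta_l^2)\in(0,1)$. If $z_j=1$ and $z_1>0$, then $D_l\geq D_j$ gives $z_l>0$ and
\[
\frac{\lambda_l}{z_1}+\frac{1-\lambda_l}{z_l}\leq\frac{\lambda_j}{z_1}+1-\lambda_j\leq\frac1{z_1}.
\]
Therefore, whenever $z_j=1$ and $z_1>0$,
\begin{equation}\label{key}
z_l\geq z_1\text{ for all } l\geq2,\text{ strictly if } z_1<1 .
\end{equation}
There are three cases.
\begin{itemize}
\item \emph{The challenger is sampled.} Then $z_j=1$, and (\ref{inv}) gives $z_1\geq\|(\rho_lz_l)_{l\geq2}\|_p>0$. If $z_1<1$, then (\ref{key}) and (\ref{e2}) would make this norm exceed $z_1$. So $z_1=1$, and (\ref{key}) gives $z=(1,\ldots,1)$.
\item \emph{The balancing policy samples $1$.} Then $1=z_1^2\leq\sum_{l\geq2}\rho_l^2z_l^2$. Since the $\rho_l^2$, $l\geq2$, are positive and sum to one, $z=(1,\ldots,1)$.
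\item \emph{AOAP samples $1$.} The step is outside $B$, so Theorem~\ref{rule}(ii) gives $1=z_1\leq\rho_jz_j$. Since $\rho_j\leq1$, we have $z_j=1$, and (\ref{key}) gives $z=(1,\ldots,1)$.
\end{itemize}
This proves the claim.

Given $t$, let $s$ be the last record outside $B$ before $t$, or the first step if there is none. Then $M_{s+1}\leq s+o(t)$: this follows from the claim if $s\to\infty$, and is trivial if $s$ stays bounded. Between $s+1$ and $t$, the maximum grows only at steps in $B$, by at most $1/w_1$ each time. Hence
\[
M_t\leq s+o(t)+|B\cap[s,t)|/w_1\leq t+o(t),
\]
as required.
\end{IEEEproof}

\noindent\textbf{Remark.} Theorems~\ref{cons} and~\ref{main} give both assertions of \cite[Theorem~3]{PCCF} for the balancing policy. They also give both for AOAP when $k=2$, since then $B=\emptyset$ and $r^\infty=r^*$.

For the balancing policy, we used only that $x_i$ is a positive increasing function of $t_i$ equal to $t_i/\sigma_i+O(1)$. Taking $x_i=t_i/\sigma_i$ and uninformative priors recovers the convergence theorem of \cite{LG} for the OCBA-2 rule with one replication per step.

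\subsection{Frequency of Near Ties}\label{nt}
A near tie requires a fresh normal observation to fall in a short interval. To quantify this, define, for $2\leq j<l\leq k$,
\[
c_{jl}\ed\max\left\{\Delta_l,\ \frac{\Delta_j\Delta_l}{\Delta_l-\Delta_j}\right\},
\qquad
\kappa\ed\frac{\sum_{j<l}c_{jl}}{\sqrt{2\pi}\,\sigma_1}.
\]

\begin{theorem}\label{false}
If $\kappa<r_1^\infty$, then under AOAP $r^{(t)}\to r^\infty$ almost surely. Consequently, for every $k\geq3$ and all variances, there is a nonempty open set of means for which $r^{(t)}\to r^*$ has probability zero.
\end{theorem}
\begin{IEEEproof}
Fix $\eta>1$. We show that almost surely
\begin{equation}\label{count}
|B\cap[s,t)|\leq\eta\kappa(t-s)+o(t)\quad\text{uniformly in } s\leq t .
\end{equation}
For $\eta$ close to one this implies (\ref{few}), and Theorem~\ref{main} applies.

Fix $2\leq j<l\leq k$, and for $m$ near $\mu$ let
\[
L(m)\ed\log\frac{m_1-m_l}{m_1-m_j}.
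\]
At $\mu$, its partial derivatives in $m_1,m_j,m_l$ are
\[
1/\Delta_l-1/\Delta_j,\qquad 1/\Delta_j,\qquad -1/\Delta_l ,
\]
each at least $1/c_{jl}$ in absolute value. Choose an open box $U$ around $\mu$ on which $m_1$ is the strictly largest coordinate and these three derivatives are at least $1/(\eta c_{jl})$ in absolute value.

Call a step a \emph{hit} if it samples one of $1,j,l$, and immediately afterwards the vector of posterior means lies in $U$ and $|\log(D_l/D_j)|\leq1/n_1$.

Condition on the past and on the alternative $i$ chosen at step $t$. If $i\notin\{1,j,l\}$, there is no hit. Otherwise, the new sample sizes are determined, and only the $i$th posterior mean changes. Its new value is normal with standard deviation $\sigma_i/(n_i+1)$. On $U$, the new value of $\log(D_l/D_j)$ is $2L$ plus a known constant. A hit therefore confines $L$ to a known interval of length at most $1/n_1$.

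Along any segment of $U$ in direction $i$, the function $L$ is monotone with absolute slope at least $1/(\eta c_{jl})$. So a hit confines the new posterior mean to an interval of length at most $\eta c_{jl}/n_1$. Bounding the normal density by its maximum, the conditional probability of a hit is at most
\[
\frac{\eta c_{jl}}{n_1}\cdot\frac{n_i+1}{\sqrt{2\pi}\,\sigma_i}
\leq\frac{\eta c_{jl}}{\sqrt{2\pi}\,\sigma_1}+o(1),
\]
where we used (\ref{x}) and (\ref{inv}).

The number of hits before $t$, minus the sum of their conditional probabilities over all steps before $t$, is a martingale with bounded increments. Such a martingale is almost surely $o(t)$, by Azuma's inequality \cite{Az} and the Borel--Cantelli lemma. Hence, uniformly in $s\leq t$, the number of hits in $[s,t)$ is at most
\[
\frac{\eta c_{jl}}{\sqrt{2\pi}\,\sigma_1}(t-s)+o(t).
\]

Let $u<u'$ be consecutive among the steps of $B$ at which $j$ and $l$ form a near tie, in either order. Suppose $u$ is so large that the posterior means stay in $U$ from then on. Step $u$ samples alternative $1$, so there is a last step in $[u,u')$ that samples one of $1,j,l$. The remaining steps before $u'$ leave $D_j$, $D_l$, and $n_1$ unchanged, so by (\ref{tie}) that step is a hit. Thus this pair contributes to $B\cap[s,t)$ at most the number of hits in $[s,t)$, plus $O(1)$. Summing over pairs proves (\ref{count}).

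Finally, (\ref{e2}) gives $r_j^\infty\leq r_1^\infty\sigma_j/\sigma_1$, so $r_1^\infty\geq\sigma_1/\sum_i\sigma_i$. The set of means with $\kappa<\sigma_1/\sum_i\sigma_i$ is open. It is nonempty, because multiplying all the $\Delta_j$ by $\varepsilon$ multiplies $\kappa$ by $\varepsilon$. On this set the limit is $r^\infty$, which differs from $r^*$ for $k\geq3$.
\end{IEEEproof}

\noindent\textbf{Remark.} A proper normal prior gives positive probability to every nonempty open set. The assertion of \cite{PCCF} therefore also fails if ``almost surely'' refers to the prior.

The proof in \cite{PCCF} breaks where it derives (\ref{e2}) with $p=2$. It assumes that AOAP samples the best alternative whenever increasing $w_1$ along the curve (\ref{e1}) would increase $g$. Moving along that curve changes all the ratios together, whereas by Theorem~\ref{rule} AOAP compares the leader with one challenger. Indeed, if $r^{(t)}\to r^*$ and $k\geq3$, then eventually $x_1>x_j$ for every $j\geq2$. All late replications of alternative $1$ would then come from near ties, and (\ref{count}) would force $r_1^*\leq\kappa$.

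\section{Examples}\label{ex}
\noindent\underline{Example 1: Three Alternatives.}\\

Let $\mu=(1,\frac12,0)$ and $\sigma_1=\sigma_2=\sigma_3=1$. The vector $(7,7,1)/15$ satisfies (\ref{e1}) with $g=7/120$ and has $(\rho_2,\rho_3)=(1,\frac17)$, so it is $r^\infty$. Here $c_{23}=1$ and
\[
\kappa=1/\sqrt{2\pi}<0.4<7/15 .
\]
By Theorem~\ref{false}, the ratios of AOAP converge almost surely to $(7,7,1)/15$. Since $7^2\neq7^2+1^2$, this is not $r^*$. The discrepancy would be easy to miss in a simulation, as $r^*\approx(0.469,0.464,0.067)$.\\

\noindent\underline{Example 2: An Arbitrarily Large Loss.}\\

Let $q=k-1$, $\sigma_1=\sqrt q$, and $\sigma_j=1$ for $j\geq2$. If all the $\Delta_j$ equal $\Delta$, then (\ref{e1}) and (\ref{e2}) give $r^\infty\propto(\sqrt q,1,\ldots,1)$ and $r^*\propto(q,1,\ldots,1)$. The corresponding values of $g$ are
\[
g^\infty=\frac{\Delta^2}{\sqrt q\,(1+\sqrt q)^2},\qquad g^*=\frac{\Delta^2}{4q},
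\]
so $g^\infty/g^*<4/\sqrt q$. By continuity, this inequality persists for distinct $\Delta_j$ close to $\Delta$. Scaling these down preserves $g^\infty/g^*$ and makes Theorem~\ref{false} applicable. Since $g/2$ is the error exponent of the static allocation \cite{GJ}, the limit of AOAP can attain an arbitrarily small fraction of the optimal static exponent.

\section{Conclusion}\label{con}
AOAP is consistent, but for three or more alternatives its sampling ratios need not be asymptotically optimal. When near ties are rare, it balances the best alternative against the others in the maximum norm. The test (\ref{bal}) restores the Euclidean norm, and one argument about the most oversampled alternative proves convergence in both cases.

We have not determined the behavior of the ratios of AOAP when $\kappa\geq r_1^\infty$, where near ties may supply extra replications to the best alternative. Whether the ratios always converge there, and whether for $k\geq3$ the limit can equal $r^*$ on a set of means of positive measure, are left open.

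\begin{thebibliography}{99}
\bibitem{GJ} P.~Glynn and S.~Juneja, ``A large deviations perspective on ordinal optimization,'' in \emph{Proc. Winter Simulation Conf.}, 2004.
\bibitem{LW} Z.~Li and Y.~Wan, ``Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations,'' arXiv:2611.41669, 2026.
\bibitem{GCS} S.~Gao, W.~Chen, and L.~Shi, ``A new budget allocation framework for the expected opportunity cost,'' \emph{Oper. Res.}, vol.~65, 2017.
\bibitem{CR19} Y.~Chen and I.~O. Ryzhov, ``Complete expected improvement converges to an optimal budget allocation,'' \emph{Adv. Appl. Probab.}, vol.~51, 2019.
\bibitem{CR23} Y.~Chen and I.~O. Ryzhov, ``Balancing optimal large deviations in sequential selection,'' \emph{Manage. Sci.}, vol.~69, 2023.
\bibitem{LG} Y.~Li and S.~Gao, ``Convergence rate analysis for optimal computing budget allocation algorithms,'' arXiv:2211.14722, 2022.
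\bibitem{BJA} A.~Bandyopadhyay, S.~Juneja, and S.~Agrawal, ``Optimal top-two method for best arm identification and fluid analysis,'' in \emph{Proc. NeurIPS}, 2024; arXiv:2403.09123.
\bibitem{PCCF} Y.~Peng, E.~K.~P. Chong, C.-H. Chen, and M.~C. Fu, ``Ranking and selection as stochastic control,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018. Statements and numbering refer to arXiv:1710.02619.
\bibitem{ZPZZ} G.~Zhang, Y.~Peng, J.~Zhang, and E.~Zhou, ``Asymptotically optimal sampling policy for selecting top-$m$ alternatives,'' arXiv:2111.15172, 2021.
\bibitem{GK} A.~Garivier and E.~Kaufmann, ``Optimal best arm identification with fixed confidence,'' in \emph{Proc. COLT}, 2016; arXiv:1602.04589.
\bibitem{Russo} D.~Russo, ``Simple Bayesian algorithms for best arm identification,'' arXiv:1602.08448, 2016.
\bibitem{QKR} C.~Qin, D.~Klabjan, and D.~Russo, ``Improving the expected improvement algorithm,'' in \emph{Proc. NeurIPS}, 2017; arXiv:1705.10033.
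\bibitem{Az} K.~Azuma, ``Weighted sums of certain dependent random variables,'' \emph{T\^ohoku Math. J.}, vol.~19, 1967.
\end{thebibliography}
\end{document}
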